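# The Minimax Regret Relative to the Best Thresholding Function for Wavelet Shrinkage in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many thresholding functions have been proposed for wavelet denoising, and the best one depends on the unknown signal. This paper determines how much accuracy must be lost because that function is unknown. We observe $N$ wavelet coefficients in white Gaussian noise of known variance $\sigma^2$. An oracle that knows the signal chooses both the threshold and the entire thresholding function. It may choose any odd function lying between the soft and hard rules, provided that the threshold is at least $\sigma$ and the shrinkage of retained coefficients does not increase beyond five universal thresholds. We prove that, as $N\to\infty$, the minimax excess of the total mean square risk over the oracle risk has the exact order $\sigma^2\ln N\ln\ln N$. One estimator attains this order for all coefficient vectors, without sparsity, smoothness or boundedness assumptions. No estimator attains a smaller order, even against continuous thresholding functions with monotone shrinkage. In contrast, minimizing Stein's unbiased risk estimate over the threshold and an unrestricted steepness parameter can give an excess of order $\sigma^2N$.

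**Keywords:** wavelets; thresholding function; oracle inequality; minimax regret; unbiased risk estimate

**MSC:** 62G20; 62C20; 62C25

## 1. Introduction

Wavelet thresholding removes the small coefficients of a noisy signal and shrinks the remaining ones [1]. The classical hard and soft rules have been followed by many intermediate rules, including firm shrinkage [2], SCAD [3] and, recently, smooth SCAD [4]. Most of them have shape parameters in addition to the threshold. They fit into a general class of thresholding functions considered by Johnstone [5].

Kudryavtsev and Shestakov [6] studied Stein's unbiased risk estimate (SURE) [7] in this class. For a fixed family of continuous functions, under regularity conditions, they proved strong consistency and asymptotic normality of the minimized estimate, centered at the risk of the ideal threshold. Their motivation was to assess competing methods from the data, and they observed that the appropriate function depends on the application. This leads to the question studied here: how closely can a data-based procedure approach the risk of the best function in the whole class, used with its best threshold?

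For soft thresholding alone, Donoho and Johnstone [8] showed that SureShrink exceeds the ideal risk by $O(\sigma^2\sqrt N\ln^{5/2}N)$ outside the very sparse case. Jiang and Zhang [9] showed that false discovery rate thresholds attain the ideal soft thresholding risk up to a factor $1+o(1)$ over a wide range of sparse signals. For a functional class of shrinkage and thresholding rules, Wei Jiang [10] obtained an excess $o_P(N)$ under regularity and tail assumptions.

Empirical Bayes methods compete with the best of all coordinatewise rules [11,12]. For example, the estimator of [12] attains the risk of that rule up to a factor $1+o(1)$ if the means are $O(\sigma\sqrt{\ln N})$ and this risk is much larger than $\sigma^2\ln^5N$. Polyanskiy and Wu [13] proved that the minimax excess over this stronger oracle is at least of order $\sigma^2(\ln N/\ln\ln N)^2$, even for bounded means. Chen and Wu [14] attained that order for independent, identically distributed bounded means.

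We prove that the minimax excess over the best thresholding function has the smaller order $\sigma^2\ln N\ln\ln N$. The result concerns white Gaussian noise of known variance, arbitrary signals, thresholds at least $\sigma$, and functions whose shrinkage does not increase beyond five universal thresholds. Continuity and derivative conditions are not required.

The upper bound rests on two facts. First, a thresholding function can be close in risk to the best coordinatewise rule only if the intensity of the observations in a long interval above its threshold is polylogarithmic (Lemma 1). Second, on such an interval the best coordinatewise rule can be estimated at a cost of order $\sigma^2\ln N\ln\ln N$ (Lemma 3). The tools include the identities of Brown [15], the localization formula for Schrödinger operators [16], Fourier kernel estimates as in [11], a sparsity test in the spirit of [8], and Carleman's method of quenching functions [17]. The lower bound follows the Assouad scheme of [13], with a new family of sparse priors whose Bayes rules are nearly thresholding functions.

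## 2. Wavelet Decomposition

Suppose that a signal $f$ is sampled at $N=2^J$ points in white Gaussian noise. An orthogonal wavelet transform gives

$$Y_i=\mu_i+\sigma Z_i,\qquad i=1,\dots,N,$$

where the $Z_i$ are independent standard normal variables and $\sigma$ is known. The transform preserves squared errors, so it suffices to estimate $\mu$.

If $f$ is supported on a finite interval and uniformly Lipschitz regular with exponent $\gamma>0$, and the wavelet is sufficiently regular, the usual model for its coefficients is [6,18]

$$|\mu_{j,k}|\le C_f\,2^{J/2-j(\gamma+1/2)},\qquad 0\le j<J,\quad 0\le k<2^j. \tag{1}$$

We use (1) only in Corollary 1. Elsewhere, $\mu\in\mathbf R^N$ is arbitrary and $N$ need not be a power of two.

## 3. Thresholding Functions and the Ideal Risk

A thresholding function with threshold $T$ is an odd measurable function of the form

$$\rho(y)=\begin{cases}0,&0\le y\le T,\\ y-h(y),&y>T,\end{cases}\qquad 0\le h(y)\le T. \tag{2}$$

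This is the form used in [5,6], without the continuity requirement. We call $h$ the shrinkage. Let $T_U=\sigma\sqrt{2\ln N}$ be the universal threshold. Denote by $\mathcal T$ the class of all functions (2) such that

1. $T\ge\sigma$;
2. $h$ is nonincreasing for $y>\max\{T,5T_U\}$.

Section 6 shows that the second condition cannot simply be omitted. For a function $d$, put

$$R(d)=\sum_{i=1}^N\mathsf E\,(d(Y_i)-\mu_i)^2.$$

The minimax regret is

$$\mathcal R_N=\inf_{\hat\mu}\ \sup_{\mu\in\mathbf R^N}\Big\{\mathsf E\|\hat\mu-\mu\|^2-\inf_{\rho\in\mathcal T}R(\rho)\Big\},$$

where the first infimum is over all estimators.

**Remark 1.** In the lemmas and proofs, $\sigma=1$ and $N$ is sufficiently large. The letters $c,C$ denote positive absolute constants whose values may change. We write $\varphi$ for the standard normal density and put

$$\tau=\sqrt{2\ln N},\qquad K=\ln\tau,\qquad H=\tau^{3/2}.$$

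Thus the claimed order of $\mathcal R_N$ is $\tau^2K$. The differential is often omitted in integrals.

Define

$$p_i(y)=\varphi(y-\mu_i)+\varphi(y+\mu_i),\qquad q_i(y)=\mu_i\,[\varphi(y-\mu_i)-\varphi(y+\mu_i)].$$

Then $0<p_i\le1$, $q_i=yp_i+p_i'$, and $q_i\ge0$ for $y\ge0$. Put

$$p=\sum_ip_i,\qquad q=\sum_iq_i,\qquad s=\frac{p'}p,\qquad \delta=\frac qp=y+s.$$

For an odd function $d$ of at most linear growth, with $g=y-d$,

$$\mathsf E(d(Y_i)-\mu_i)^2=\mu_i^2+\int_0^\infty(d^2p_i-2dq_i),\qquad R(d)=N+\int_0^\infty(g^2+2gs)\,p. \tag{3}$$

Hence $\delta$ is the best odd coordinatewise rule. For the uniform prior on the $2N$ points $\pm\mu_i$, it is the posterior mean, and $\delta'$ is the posterior variance. As in [12], Jensen's inequality for this posterior gives $e^{s^2/2}\le N/p$. Therefore,

$$|s|\le\tau\ \text{ if }p\ge1,\qquad s^2p\le\tau^2\ \text{ if }p\le1,\qquad |p'|\le\tau(1+p). \tag{4}$$

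Let $\delta_t$ be the odd function equal to $0$ on $[0,t]$, to $\delta$ on $(t,H]$, and to $y$ on $(H,\infty)$. The next lemma compares every function in $\mathcal T$ with a rule of this form.

**Lemma 1.** *For every $\mu\in\mathbf R^N$ and every $\rho\in\mathcal T$ with threshold $T$, there is $t$ with $0<t<\min\{T,4\tau\}$ such that*

$$R(\rho)\ge R(\delta_t)+c\,\tau^{-3}M-2,\qquad M=\max_{[t,H]}p.$$

**Proof.** Put $\Lambda=\tau^{1/4}$ and $B=T+\Lambda$. Take $t=T-1/B$ if $T<4\tau$, and $t=4\tau-1/\tau$ otherwise.

Let $\zeta$ equal $0$ on $[0,5\tau]$ and $1$ on $[H,\infty)$, and be linear in $\ln y$ in between. Then $|\zeta'|\le C/(Ky)$. Put $g=y-\rho\ge0$. On $(5\tau,\infty)$ we have $dg\le\frac14g^2dy$ in the sense of measures, since $g=y$ up to $T$ and $g$ does not increase afterwards. Integration by parts gives

$$\int_0^\infty\zeta^2(g^2p+2gp')\ge\int_0^\infty\Big(\frac12\zeta^2g^2-4\zeta\zeta'g\Big)p\ge-8\int_0^\infty\zeta'^2p.$$

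Since $g+s=\delta-\rho$ and $\rho=0$ on $[0,t]$, formula (3) yields

$$R(\rho)-R(\delta_t)\ge D-\frac C{K^2}\int_{5\tau}^H\frac p{y^2},\qquad D=\int_t^H\big[(1-\zeta^2)(\delta-\rho)^2+\zeta^2s^2\big]p. \tag{5}$$

Let $\chi=((\sqrt p)')_+$. Because $g\ge0$, the integrand of $D$ is at least $s_+^2p=4\chi^2$. Consequently,

$$\int_t^H\chi^2\le D/4,\qquad M\le2p(t)+HD. \tag{6}$$

We claim that

$$M\le C\tau^3(D+1),\qquad p(y_*)\le C\tau(D+1)\quad\text{for some }y_*\in[t,5\tau]. \tag{7}$$

Suppose first that $T\ge4\tau$. On $[t,4\tau]$ we have $\rho=0$, and (4) gives $\delta\ge1$ wherever $p\ge1$. The minimum of $p$ on this interval is therefore at most $1+\tau D$. By (4) and (6), claim (7) holds with $y_*=t$.

Now let $1\le T<4\tau$. If $0<a=|\mu_i|\le B$ and $y\ge t$, then

$$(\ln q_i)'=a\coth(ay)-y\le a+1/y-y\le\Lambda+3.$$

The number of indices with $B<|\mu_i|\le H$ is at most $C\int_B^Hp\le CHM$. Each of them contributes at most $H\varphi(\Lambda-1)$ to $q$ on $[t,T+1]$. The indices with $|\mu_i|>H$ contribute at most $NH\varphi(H/2)$ in total. Thus, with $\varepsilon=\tau^{-10}(M+1)$,

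$$q(y')\le Cq(y)+\varepsilon\qquad\text{for }t\le y\le y'\le T+1/\Lambda. \tag{8}$$

Also, $p/\varphi$ is nondecreasing on $[0,\infty)$, so $p(y)\le Cp(y')$ for $t\le y\le y'\le T+1/B$.

Since $\int_t^Tq^2/p\le D$, some point of $[t,T]$ satisfies $q^2\le BDp$. It follows from (8) that

$$\bar q:=\max_{[T,T+1/\Lambda]}q\le C\sqrt{BDp(T)}+\varepsilon. \tag{9}$$

Similarly, some $y_1\in[T+1/(2B),T+1/B]$ satisfies $(\rho-\delta)^2p\le2BD$. As $\rho(y_1)\ge1/(2B)$,

$$\frac{p(y_1)}{2B}\le\sqrt{2BDp(y_1)}+\bar q.$$

Hence $p(T)\le Cp(y_1)\le C(B^3D+B\bar q)$. Substituting (9), we obtain $p(T)\le C(B^3D+B\varepsilon)$. Together with (6) and $B\le5\tau$, this proves the first inequality in (7). It follows that $\varepsilon\le D+1$, and so

$$p(T)\le CB^3(D+1),\qquad\bar q\le CB^2(D+1).$$

On $[T,T+1/\Lambda]$ we have $p'=q-yp\le\bar q-Tp$. For $y_*=T+1/\Lambda$, this gives

$$p(y_*)\le p(T)e^{-T/\Lambda}+\bar q/T\le C(\Lambda^3+B^2/T)(D+1)\le C\tau(D+1).$$

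This completes the proof of (7).

Finally, $\sqrt{p(y)}\le\sqrt{p(y_*)}+\int_{y_*}^y\chi$ for $y\ge y_*$. Hardy's inequality, (6) and (7) give

$$\int_{5\tau}^H\frac p{y^2}\le\frac{2p(y_*)}{5\tau}+8\int_t^H\chi^2\le C(D+1).$$

The right-hand side of the inequality in (5) is therefore at least $D/2-1$. The lemma follows from (7). $\square$

## 4. Statistical Estimate of the Best Coordinatewise Rule

We use auxiliary randomization, which will be averaged out at the end. Multiply each $Y_i$ by an independent random sign and call the result $X_i$. Its density is $p_i/2$. Give each index an independent label $L_i$, uniform on $\{0,1,2\}$. The function estimates below use only observations with labels $1$ and $2$. For the analysis, put

$$p^0=3\sum_{L_i=0}p_i,\qquad q^0=3\sum_{L_i=0}q_i.$$

Let $S_\Gamma(a,a')$ be the point of $[-\Gamma,\Gamma]$ nearest to $a'/(1+a_+)$. If $w>0$ and $|w'|\le\Gamma(1+w)$, then

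$$(1+w)\Big|S_\Gamma(a,a')-\frac{w'}{1+w}\Big|\le|a'-w'|+3\Gamma|a-w|.$$

Indeed, with $1+a_+$ in place of the first factor, the left-hand side is at most $|a'-w'|+\Gamma|a-w|$, and the replacement costs at most $2\Gamma|a-w|$. Consequently,

$$\Big(S_\Gamma(a,a')-\frac{w'}w\Big)^2w\le\frac{2(|a'-w'|+3\Gamma|a-w|)^2}{1+w}+\frac{2w'^2}{w(1+w)^2}. \tag{10}$$

We begin with a rough estimate. Define

$$\kappa(u)=\frac{\sin(\tau^3u)}{\pi u}e^{-\tau^2u^2/2},\qquad\tilde p(y)=6\sum_{L_i=1}\kappa(y-X_i),\qquad\tilde\delta=y+S_\tau(\tilde p,\tilde p').$$

**Lemma 2.** *For every $\mu$, there is an event $\Omega$ of probability at least $1-N^{-2}$ on which*

$$|\tilde p-p|+|\tilde p'-p'|+|p^0-p|\le\tau^9\sqrt{1+p}\quad\text{on }[-2H,2H], \tag{11}$$

$$\int_0^H(\tilde\delta-\delta)^2p\le\tau^{22}. \tag{12}$$

**Proof.** The Fourier transform of $\kappa$ at $\xi$ is $\mathsf P(|\xi-\tau Z_1|\le\tau^3)$. That of $p$ is bounded in absolute value by $2Ne^{-\xi^2/2}$. Thus the biases of $\tilde p$ and $\tilde p'$ are at most $CNe^{-\tau^4/8}\le1$.

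We have $|\kappa(u)|+|\kappa'(u)|\le C\tau^6e^{-\tau^2u^2/4}$. By (4), the variances of $\tilde p(y)$ and $\tilde p'(y)$ are at most $C\tau^{12}(1+p(y))$. The variable $p^0(y)$ has mean $p(y)$, variance at most $2p(y)$, and summands bounded by $3$.

Bernstein's inequality gives (11) at a fixed point, with half of its right-hand side, except with probability $Ce^{-c\tau^3}$. Apply this on a grid of mesh $N^{-2}$. All the functions involved have derivatives bounded by $N\tau^C$, so (11) follows. Inequality (12) follows from (4), (10) and (11). $\square$

The next estimate is much more accurate where $p$ is polylogarithmic. Even there, $p$ can vary by a power of $\tau$ over a short interval. We therefore fit the modulus of the kernel to $(1+p)^{-1/2}$ and choose its phase so that it reproduces analytic functions.

**Lemma 3.** *Let $\sqrt K\le b\le\tau$, and let $I$ be an interval of length $\ell=K/b$ with center $y_0$. There is an estimate $\hat s_I$, bounded by $50b$, such that*

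$$\mathsf E\int_I(\hat s_I-s)^2p\le CKb^2$$

*for every $\mu$ satisfying $p\le e^{38K}$ on $[y_0-4\ell,y_0+4\ell]$.*

**Proof.** Put $x=b(y-y_0)$, $U_i=b(X_i-y_0)$, $w_i(x)=p_i(y)/b$ and $w=\sum_iw_i$.

The function $\ln(1+w)+x^2/(2b^2)$ is convex, since sums of log-convex functions are log-convex. On $[-4K,4K]$ it lies between $0$ and $47K$. Hence

$$|w'|\le50(1+w)\qquad\text{on }[-3K,3K]. \tag{13}$$

For $|x|\le K$, the function $u\mapsto\sqrt{w(u)}\,e^{(u-x)^2/(4b^2)}$ is convex and nonnegative. By (13), it is at most $C\sqrt{1+w(x)}$ on $[x-1,x+1]$. Bounding its derivative at $x$, we obtain

$$w'^2/w\le C(1+w)\qquad\text{on }[-K,K]. \tag{14}$$

By (10), (13) and (14), it suffices to construct $\hat w$ such that

$$\mathsf E\int_{-K/2}^{K/2}\frac{(\hat w-w)^2+(\hat w'-w')^2}{1+w}\,dx\le CK, \tag{15}$$

and then to take $\hat s_I(y)=bS_{50}(\hat w(x),\hat w'(x))$.

*The weight.* For integers $k$, let

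$$n_k=\min\big\{e^{40K},\ 1+\#\{i:L_i=1,\ k\le U_i<k+1\}\big\}.$$

The count is a sum of independent Bernoulli variables with total mean $\frac16\int_k^{k+1}w$. Chernoff's bounds and (13) show that, for $|k|\le3K-1$, the ratio $n_k/(1+w(k))$ has uniformly bounded moments of every fixed positive or negative order.

Fix a smooth function $\psi\ge0$, supported in $[-1,1]$, with $\sum_k\psi(x-k)=1$. Fix also a smooth function $0\le\psi_0\le1$, equal to $1$ on $[-2,2]$ and supported in $[-5/2,5/2]$. Define

$$\theta(x)=\psi_0(x/K)\sum_k\psi(x-k)\ln n_k.$$

Then $0\le\theta\le40K$. For each fixed $r\ge1$,

$$\mathsf E\,e^{r|\theta(x)-\ln(1+w(x))|}\le C_r\quad(|x|\le2K),\qquad\mathsf E|\theta^{(j)}(x)|^r\le C_r\quad(j=1,2,3). \tag{16}$$

For the second inequality, use $\sum_k\psi^{(j)}(x-k)=0$ and note that differentiating the cutoff produces a factor $1/K$.

Let $\Theta(z)=(\pi\mathrm i)^{-1}\int\theta(u)(u-z)^{-1}du$. This function is analytic in the upper half-plane and smooth up to the real line. Its real part is the Poisson integral of $\theta$ and is therefore nonnegative. Its imaginary part on the real line is the Hilbert transform of $\theta$. The Hilbert transform commutes with differentiation and, by the theorem of M. Riesz, is bounded in $L^r(\mathbf R)$ for $1<r<\infty$ [19]. Thus

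$$\mathsf E\int_{\mathbf R}|\Theta^{(j)}|^r\le C_rK,\qquad j=1,2,3,\quad r>1.$$

Put

$$\Xi(x)=\max_{|u-x|\le1}e^{|\theta(u)-\theta(x)|}\cdot\max_{|u-x|\le1}\big(1+|\Theta'(u)|^2+|\Theta''(u)|\big).$$

On an interval of length two, the maximum of a function is controlled by the $L^r$ norms of the function and its derivative. Together with (16), this gives

$$\mathsf E\int_{-K}^K\Xi^r\le C_rK. \tag{17}$$

*The kernel.* For $|x|\le K/2$, define

$$F(x,z)=\exp\Big\{\frac{\Theta(x)-\Theta(z)}2+120\,\mathrm i(z-x)-\frac{60(z-x)^2}K\Big\},$$

$$G(x,u)=\frac{\operatorname{Im}F(x,u)}{\pi(u-x)}\,\mathbb I(|u|\le2K),\qquad\hat w(x)=6\sum_{L_i=2}G(x,U_i).$$

We have

$$|G(x,u)|+|\partial_xG(x,u)|\le\frac{C\,\Xi(x)\,e^{(\theta(x)-\theta(u))/2}}{1+|u-x|}. \tag{18}$$

For $|u-x|\ge1$, this follows by direct differentiation. For $|u-x|<1$, use $F(x,x)=1$ to write $\pi G(x,u)=\int_0^1\operatorname{Im}F_z(x,x+\lambda(u-x))\,d\lambda$, and differentiate under the integral.

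*The bias.* Condition on all labels and on the observations with label $1$. The conditional mean of $\hat w(x)$ is $\int G(x,u)v(u)\,du$, where $v=3\sum_{L_i=2}w_i$. The function $v$ is entire and real on the real line, and

$$|v(u+\mathrm i\eta)|\le3e^{\eta^2/(2b^2)}w(u).$$

Apply Cauchy's theorem to $v(z)F(x,z)/(z-x)$ on the rectangle $[-2K,2K]\times[0,K]$, indented at $x$, and take imaginary parts. This gives

$$\int G(x,u)v(u)\,du=v(x)-\frac1\pi\operatorname{Im}\int_{\mathcal C}\frac{v(z)F(x,z)}{z-x}\,dz,$$

where $\mathcal C$ consists of the top and the two vertical sides. On $\mathcal C$,

$$|z-x|\ge K,\qquad|v(z)|\le3e^{39K},\qquad|F(x,z)|\le e^{20K-60K}.$$

The contour integral and its derivative in $x$ are therefore at most $C(1+|\Theta'(x)|)\le C\,\Xi(x)$ in absolute value. Moreover, averaging over the labels gives

$$\mathsf E\big[(v-w)^2+(v'-w')^2\big]=2\sum_i(w_i^2+w_i'^2)\le Cw.$$

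By (17), the conditional biases contribute at most $CK$ to (15).

*The variance.* By (18), the conditional variances of $\hat w(x)$ and $\hat w'(x)$, divided by $1+w(x)$, are at most

$$C\,\Xi^2(x)\cdot\frac{e^{\theta(x)}}{1+w(x)}\cdot\int_{-2K}^{2K}\frac{w(u)e^{-\theta(u)}}{(1+|u-x|)^2}\,du.$$

By (16) and Minkowski's inequality, the last two factors have bounded third moments. Hölder's inequality and (17) show that the variances also contribute at most $CK$. This proves (15). $\square$

We now define the estimator. Put

$$b_j=2^{-j}\tau,\qquad\ell_j=K/b_j,\qquad H'=H+5\ell_0,$$

where $0\le j\le j^*$ and $j^*$ is the last index with $b_j\ge\sqrt K$. For each $j$, divide the real line into fixed cells of length $\ell_j$. Call $j$ *admissible* at $y\in[0,H]$ if

$$y+5\ell_j\le H'\qquad\text{and}\qquad\tilde p\le4^j\tau^{35}\ \text{ on }[y-5\ell_j,H'].$$

Let $\mathcal B$ be the set of points of $[0,H]$ with no admissible index. Define an odd function $\hat\delta$ as follows.

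- For $y\in[0,H]\setminus\mathcal B$, take the largest admissible $j$ and the cell $I$ of length $\ell_j$ containing $y$. Set $\hat\delta(y)=y+\hat s_I(y)$.
- On $\mathcal B$, set $\hat\delta=\tilde\delta$ if $\int_{\mathcal B}\tilde\delta^2\tilde p_+\ge\tau^{25}$, and $\hat\delta=0$ otherwise.
- For $y>H$, set $\hat\delta(y)=y$.

Let $\hat\delta^{(i)}$ be the function obtained after resetting $L_i$ to $0$. The estimator is

$$\hat\mu_i=\mathsf E\big[\hat\delta^{(i)}(Y_i)\mid Y_1,\dots,Y_N\big]. \tag{19}$$

The expectation is over the signs and labels only, so (19) does not involve $\mu$. For general $\sigma$, apply it to $Y/\sigma$ and multiply the result by $\sigma$.

The last lemma passes from the accuracy of $\hat\delta$ to the risk at a deterministic vector $\mu$.

**Lemma 4.** *For every $\mu$ and every nonrandom $t\in[0,H]$,*

$$\mathsf E\|\hat\mu-\mu\|^2\le R(\delta_t)+\mathsf E\int_0^H\Psi\,p^0+CH,$$

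*where $\Psi=(\hat\delta-\delta)^2-(\delta_t-\delta)^2+\frac14(\hat\delta-\delta_t)^2$.*

**Proof.** The function $\hat\delta^{(i)}$ is independent of $Y_i$ and has the law of $\hat\delta$ given $L_i=0$. By Jensen's inequality and (3),

$$\mathsf E\|\hat\mu-\mu\|^2\le\|\mu\|^2+\mathsf E\int_0^\infty(\hat\delta^2p^0-2\hat\delta q^0).$$

With $\delta_t$ in place of $\hat\delta$, the right-hand side equals $R(\delta_t)$. Put $r=q^0-\delta p^0$. The difference between these two expressions is

$$\mathsf E\int_0^H\Big\{\big[(\hat\delta-\delta)^2-(\delta_t-\delta)^2\big]p^0-2(\hat\delta-\delta_t)r\Big\}\le\mathsf E\int_0^H\Psi p^0+4\int_0^H\mathsf E\frac{r^2}{p^0},$$

where $0/0=0$.

Let $e_i=q_i-\delta p_i$, so that $\sum_ie_i=0$ and $r=3\sum_{L_i=0}e_i$. Since $\delta'$ is the posterior variance, the Cauchy–Schwarz inequality gives $\sum_ie_i^2/p_i\le p\delta'$. Consequently,

$$r^2/p^0\le3p\delta',\qquad\mathsf Er^2=2\sum_ie_i^2\le2p\delta'.$$

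Chebyshev's inequality gives $\mathsf P(p^0<p/2)\le8/p$. Splitting according to this event, we obtain

$$\mathsf E\frac{r^2}{p^0}\le\min\{3p,28\}\,\delta'\le\frac{Cp\,\delta'}{1+p}.$$

Finally, $\delta'=1+s'$ and $s(0)=0$. Integration by parts and (4) yield

$$\int_0^H\frac{p\,\delta'}{1+p}\le H+\frac{p'(H)}{1+p(H)}-\int_0^H\frac{s^2p}{(1+p)^2}\le H+\tau.\qquad\square$$

## 5. Asymptotic Order of the Minimax Regret

**Theorem 1.** *There are absolute constants $C,c,N_0$ such that, for $N\ge N_0$, every $\mu\in\mathbf R^N$ and every $\rho\in\mathcal T$, the estimator (19) satisfies*

$$\mathsf E\|\hat\mu-\mu\|^2\le R(\rho)+C\sigma^2\ln N\ln\ln N.$$

*If the threshold of $\rho$ satisfies $T\le T_U$, the right-hand side can be decreased by*

$$\frac{c\,\sigma^2}{(\ln N)^{3/2}}\sum_{i=1}^N\varphi\Big(\frac{T-|\mu_i|}\sigma\Big). \tag{20}$$

**Proof.** Take $t$ and $M$ from Lemma 1 and apply Lemma 4. We have

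$$\Psi\le\tfrac32(\hat\delta-\delta)^2-\tfrac12\delta^2\,\mathbb I(y\le t),\qquad p^0\le3p. \tag{21}$$

Moreover, $\Psi(y)=0$ if $y\le t$ and $\hat\delta(y)=0$. Since $|\hat\delta|\le2H$ on $[0,H]$, it follows from (4) that $\int_0^H\Psi p^0\le CNH^2$. The complement of $\Omega$ therefore contributes $o(1)$. In the rest of the proof we work on $\Omega$.

First consider $[0,H]\setminus\mathcal B$. Define the nonrandom interval

$$V_j=\big\{y\in\mathbf R:\ y+5\ell_j\le H',\ \ p\le2\cdot4^j\tau^{35}\text{ on }[y-5\ell_j,H']\big\}.$$

By (11), if $j$ is admissible at $y$, then $y\in V_j$. If $j<j^*$ and both points $y\pm5\ell_j$ belong to $V_j$, then $j+1$ is admissible at $y$. Thus an index $j<j^*$ can be used only within distance $5\ell_j$ of an endpoint of $V_j$.

These points are covered by a nonrandom family of at most $14$ cells, each meeting $V_j$. For $j=j^*$, at most $CH/\ell_{j^*}$ cells meeting $V_j$ are needed. Since $4^j\le\tau^2$, every cell meeting $V_j$ satisfies the condition of Lemma 3. Summing over all these cells gives

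$$\mathsf E\,\mathbb I_\Omega\int_{[0,H]\setminus\mathcal B}(\hat\delta-\delta)^2p\le CK\sum_jb_j^2+CHb_{j^*}^3\le C\tau^2K. \tag{22}$$

Next consider $\mathcal B$. By (11), both $\tilde p_+$ and $p^0$ lie between $p/2-\tau^{19}$ and $2p+\tau^{19}$. Also, $\tau^{19}\int_0^H\tilde\delta^2\le\tau^{24}$. Together with (12), these bounds show the following:

- if the test selects zero, then $\int_{\mathcal B}\delta^2p\le C\tau^{25}$;
- if the test selects $\tilde\delta$, then $\int_{\mathcal B}\delta^2p^0\ge c\tau^{25}$.

Suppose that $M\ge\tau^{29}$. Whichever function is selected, (12) and (21) give

$$\int_{\mathcal B}\Psi p^0\le C\tau^{25}\le C\tau^{-4}M.$$

Suppose instead that $M<\tau^{29}$. By (4), $p\le\tau^5(1+M)$ on $[t-5\ell_0,H']$. Hence the index $0$ is admissible throughout $[t,H]$, and $\mathcal B\subset[0,t]$. If zero is selected, then $\Psi=0$ on $\mathcal B$. Otherwise,

$$\int_{\mathcal B}\Psi p^0\le C\tau^{22}-c\tau^{25}\le0.$$

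Combining these bounds with (22) and Lemmas 4 and 1, we obtain

$$\mathsf E\|\hat\mu-\mu\|^2\le R(\delta_t)+C\tau^2K+C\tau^{-4}M\le R(\rho)+C\tau^2K-c\tau^{-3}M.$$

If $T\le\tau$, then $M\ge p(T)$, which gives (20). $\square$

The remainder cannot be reduced by any estimator, even against a much smaller class. Let $\mathcal T_0\subset\mathcal T$ consist of the continuous functions (2) with $\sigma\le T\le T_U$ for which $h$ is infinitely differentiable on $(T,\infty)$ and $-T^2/\sigma^2\le h'\le0$.

**Theorem 2.** *There are absolute constants $c,N_0$ such that, for $N\ge N_0$ and every estimator $\check\mu$,*

$$\sup_{\max_i|\mu_i|\le T_U}\Big\{\mathsf E\|\check\mu-\mu\|^2-\inf_{\rho\in\mathcal T_0}R(\rho)\Big\}\ge c\,\sigma^2\ln N\ln\ln N.$$

*Consequently,*

$$\mathcal R_N\asymp\sigma^2\ln N\ln\ln N.$$

**Proof.** Put $k=\tau^{1/10}$ and define $b>0$ by $2N\varphi(b)=kb$. Then $b<\tau$ and $b\sim\tau$. We use the variable $x=b(y-b)$, for which

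$$2N\varphi(y)\,dy=k\,e^{-x-x^2/(2b^2)}\,dx.$$

Let $m=\lfloor c_0K\rfloor$, where $c_0>0$ will be chosen below. For $j=1,\dots,m$, put

$$\beta_j=\frac35+\frac j{10m},\qquad a_j=b\beta_j,\qquad\pi_j=\frac{2\varphi(b)}{m\,\varphi(b-a_j)}.$$

Then $\sum_j\pi_j\le N^{-4/5}$.

For $v\in[1/2,3/2]^m$, draw the $\mu_i$ independently from the prior with mass $\pi_jv_j/2$ at each of $\pm a_j$ and the remaining mass at zero. Write the marginal density of $Y_i$ as $p_v/(2N)$. For $y\ge0$,

$$p_v(y)=2N\varphi(y)\Big[1+\frac1m\sum_jv_je^{\beta_jx}+\varepsilon_v(y)\Big], \tag{23}$$

where $\varepsilon_v$ is linear in $v$ and $|\varepsilon_v|\le N^{-4/5}\|v\|_\infty$. Let $p_*$ correspond to $v=\mathbf 1=(1,\dots,1)$.

*Choice of the priors.* The difference $\Delta_u=p_{\mathbf 1+u}-p_*$ extends linearly to all $u\in\mathbf R^m$. Define

$$\|u\|_*^2=\int_{b-1}^\infty\Delta_u^2/p_*\,dy.$$

We have $\sum_ju_je^{\beta_jx}=e^{3x/5}Q(e^{x/(10m)})$, where $Q(z)=\sum_ju_jz^j$. The orthonormal Legendre polynomials of degree at most $m$ on $[1,e^{1/10}]$ have coefficients bounded by $e^{Cm}$. Expanding $Q$ in this basis gives

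$$\|u\|_\infty\le e^{Cm}\|Q\|_{L^2[1,e^{1/10}]}.$$

Restrict the integral defining $\|u\|_*$ to $0\le x\le m$. The error term in (23) is negligible compared with $e^{-Cm}$, so

$$\|u\|_*\ge\sqrt k\,e^{-C_1m}\|u\|_\infty$$

with an absolute constant $C_1$. Take $c_0=1/(40C_1)$. Then $\|u\|_\infty\le\tau^{-1/40}\|u\|_*$.

Choose a basis $u^1,\dots,u^m$ that is orthonormal for $\|\cdot\|_*$, and put

$$v(\omega)=\mathbf 1+\frac12\sum_j\omega_ju^j,\qquad\omega\in\{0,1\}^m.$$

Uniformly in $\omega$, we have $\|v(\omega)-\mathbf 1\|_\infty=o(1)$. Write $p_\omega=p_{v(\omega)}$, and let $\delta_\omega=y+p_\omega'/p_\omega$ be the corresponding Bayes rule. Then $p_\omega/p_*\to1$ uniformly.

If $\|u\|_\infty\le1$, formula (23) gives

$$\int_0^{b-1}\frac{\Delta_u^2}{p_*}+\frac{\Delta_u^2(b-1)}{p_*(b-1)}\le Ckbe^{-b/5}+CN^{-3/5}=o(1). \tag{24}$$

Hence, for $\omega,\omega'$ differing in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most

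$$\int_0^\infty(p_\omega-p_{\omega'})^2/p_{\omega'}=\tfrac14+o(1). \tag{25}$$

*Separation of the Bayes rules.* Let $\omega\ne\omega'$, let $d_H$ denote the Hamming distance, and put $\lambda=\ln(p_\omega/p_{\omega'})$. Then

$$\lambda'=\delta_\omega-\delta_{\omega'},\qquad\int_{b-1}^\infty\lambda^2p_*=(\tfrac14+o(1))\,d_H(\omega,\omega').$$

All atoms of the prior are at most $0.7b$, so $p_*'\le-bp_*/4$ on $[b-1,\infty)$. Integrating by parts, with the boundary term bounded by (24), we get

$$\frac b4\int_{b-1}^\infty\lambda^2p_*\le o(1)+2\int_{b-1}^\infty|\lambda\lambda'|p_*\le o(1)+\frac b8\int_{b-1}^\infty\lambda^2p_*+\frac8b\int_{b-1}^\infty\lambda'^2p_*.$$

It follows that

$$\int_{b-1}^\infty(\delta_\omega-\delta_{\omega'})^2p_*\ge c\,b^2d_H(\omega,\omega'). \tag{26}$$

Let $R_\omega^*$ be the total Bayes risk. Under the prior indexed by $\omega$,

$$\mathsf E_\omega\|\check\mu-\mu\|^2=R_\omega^*+\sum_i\mathsf E_\omega(\check\mu_i-\delta_\omega(Y_i))^2.$$

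As a function of $Y_i$, the statistic $\check\mu_i$ is an estimate of $\delta_\omega$ based on the other $N-1$ observations. Let $\hat\omega$ index a Bayes rule nearest to it in the norm of (26). The $i$th summand is then at least $cb^2N^{-1}\mathsf E_\omega d_H(\hat\omega,\omega)$.

By (25) and Pinsker's inequality, neighboring laws are at total variation distance at most $1/2$. Assouad's lemma [20] therefore bounds the average of $\mathsf E_\omega d_H(\hat\omega,\omega)$ from below by $m/4$. Thus

$$2^{-m}\sum_\omega\big(\mathsf E_\omega\|\check\mu-\mu\|^2-R_\omega^*\big)\ge c\,\tau^2K. \tag{27}$$

*Approximation by thresholding functions.* Take $T=b-K/b$, which corresponds to $x=-K$, and define

$$h_\omega(y)=T+\delta_\omega(T)-\delta_\omega(y),\qquad y\ge T.$$

For $y\ge0$ we have $0\le\delta_\omega\le0.7b$ and $0\le\delta_\omega'\le(0.7b)^2$. Hence the corresponding function $\rho_\omega$ belongs to $\mathcal T_0$.

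By (23), $\delta_\omega\le Cbe^{3x/5}$ and $p_\omega\,dy\le Cke^{-x}dx$ for $x\le0$, while $p_\omega\,dy\le Cke^{-3x/10}dx$ for $x\ge0$. Therefore,

$$\begin{aligned}\mathsf E_\omega R(\rho_\omega)-R_\omega^*&=\int_0^T\delta_\omega^2p_\omega+\int_T^\infty\big(y-T-\delta_\omega(T)\big)^2p_\omega\\&\le Ckb^2e^{-K/5}+Ckb^{-2}e^K=o(\tau^2).\end{aligned}$$

Subtracting this from (27) bounds the average regret from below by $c\tau^2K$. All the priors are supported on $[-\tau,\tau]^N$, so the first assertion follows. The second follows from it and Theorem 1. $\square$

For the signals considered in [6] and monotone shrinkage, the restriction $T\ge\sigma$ disappears.

**Corollary 1.** *Let (1) hold with fixed $C_f$, $\gamma>0$ and $\sigma$. For all sufficiently large $J$, every $T\ge0$ and every function (2) with nonincreasing $h$, the estimator (19) satisfies*

$$\mathsf E\|\hat\mu-\mu\|^2\le R(\rho)+C\sigma^2J\ln J.$$

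*If also $T\le\sigma\sqrt{2\ln N-6\ln\ln N}$, then $\mathsf E\|\hat\mu-\mu\|^2<R(\rho)$.*

**Proof.** By [1], soft thresholding at $T_U$ has risk at most $(2\ln N+1)(1+\sum_i\min\{\mu_i^2,1\})$. Under (1), this is $O(JN^{1/(2\gamma+1)})$. Theorem 1 thus gives $\mathsf E\|\hat\mu-\mu\|^2=o(N)$.

Suppose that $T<1$. The difference between $\rho$ and the soft rule with threshold $T$ is nondecreasing, so Stein's identity gives

$$\mathsf E\,Z_i\rho(Y_i)\ge\mathsf P(|Y_i|>T)\ge\mathsf P(|Z_i|>1).$$

By the Cauchy–Schwarz inequality, $R(\rho)\ge N/10$, and both assertions follow.

For $T\ge1$, the first assertion is Theorem 1. The $N/2$ coefficients at the finest scale are eventually at most $1$ in absolute value. Hence the sum in (20) is at least $N\varphi(T)/2$. In the stated range of $T$, the quantity (20) is therefore at least $c(\ln N)^{3/2}$, which exceeds the remainder. $\square$

## 6. Examples

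The soft and hard rules and all five families listed in [6] have nonincreasing shrinkage.

| Rule | $h(y)$ for $y>T$ |
|---|---|
| Soft | $T$ |
| Hard | $0$ |
| Hyperbolic tangent, $\lambda>0$ | $T\,[1-\tanh(\lambda(y-T)/T)]$ |
| Hybrid, $\lambda>1$ | $T^\lambda y^{1-\lambda}$ |
| Sigmoid, $\lambda\ge0$ | $2T/(1+e^{\lambda(y-T)})$ |
| Firm, $T'>T$ | $T(T'-y)_+/(T'-T)$ |
| SCAD, $\lambda>2$ | $\min\{T,(\lambda T-y)_+/(\lambda-2)\}$ |

Theorem 1 applies to all of them simultaneously, for all $T\ge\sigma$ and all values of the shape parameters.

**Unrestricted minimization of SURE.** For a continuous, piecewise smooth rule with nonincreasing $h$, the $i$th summand of SURE equals $Y_i^2-\sigma^2$ if $|Y_i|\le T$, and $\sigma^2+h^2(|Y_i|)-2\sigma^2h'(|Y_i|)$ otherwise [6]. SURE is therefore at least

$$\sum_i\min\{Y_i^2-\sigma^2,\sigma^2\}.$$

Almost surely, the firm rule attains this value when $T=\sqrt2\,\sigma$ and $T'$ is sufficiently close to $T$. Every minimizer over $(T,T')$ thus acts on the data as hard thresholding at $\sqrt2\,\sigma$. At $\mu=0$ its risk is $N\sigma^2\,\mathsf E Z_1^2\mathbb I(Z_1^2>2)\approx0.57N\sigma^2$, while the ideal risk is zero.

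**The condition on large coefficients.** Let $\sigma=1$, and draw the $\mu_i$ independently and uniformly from $[3iL,3iL+L]$. As $L\to\infty$, the Bayes risk tends to $N$.

If condition 2 in the definition of $\mathcal T$ is omitted, the oracle can take $T=1$ and $h(y)=\min\{1,(y-\mu_i)_+\}$ for $|y-\mu_i|<L$, with $h=0$ elsewhere. Its risk tends to

$$N\big[\tfrac12+\mathsf E(Z_1-1)_+^2\big]<0.6N.$$

Without condition 2, the minimax regret would therefore be at least $0.4N\sigma^2$.

## 7. Conclusions

In white Gaussian noise of known variance, not knowing the best threshold and the best thresholding function costs a minimax excess risk of order $\sigma^2\ln N\ln\ln N$. This holds over arbitrary coefficient vectors, for thresholds at least $\sigma$ and shrinkage that does not increase beyond $5T_U$. The order is the same for this whole class, which includes discontinuous functions, and for its smooth subclass $\mathcal T_0$.

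For Lipschitz regular signals, the estimator (19) competes with every rule with nonincreasing shrinkage at every threshold. For large $J$, it has strictly smaller risk than every such rule whose threshold is at most $\sigma\sqrt{2\ln N-6\ln\ln N}$.

The results are asymptotic. The estimator (19) is not itself a thresholding rule, and its constants were chosen to simplify the proofs rather than for use at moderate sample sizes. The sharp constant in the regret, a practical estimator of the same order, and the case of unknown noise variance are not settled here.
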